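# Trajectories of First-Order Methods via Reduction to Cones

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we give short proofs for the trajectory theorem of Poon and Liang, and correct the half of it that is false. For Douglas–Rachford splitting with two locally polyhedral functions, we prove the statement in full, without non-degeneracy: unless the iteration terminates, the cosine of the angle between consecutive steps converges exponentially fast. For Forward–Backward splitting, three examples show that the claimed exponential alignment of the steps can fail. We prove it, again without non-degeneracy, for a locally polyhedral non-smooth term and a step size below $1/L$, provided that either the smooth term is locally quadratic, or its Hessian is locally Hölder and the iterates converge linearly.**

## I. Introduction

Extrapolation of a fixed-point iteration

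$$z_{k+1}=\mathcal F(z_k) \tag{I.1}$$

relies on the regularity of its trajectory. Poon and Liang [1, Theorem II.1] state, without proof, that for locally polyhedral problems Forward–Backward splitting (FB) approaches a straight line and Douglas–Rachford splitting (DR) approaches a spiral, both at an exponential rate.

The closest earlier proofs are in their longer paper [2, Theorems 3.5 and 3.9]. These proceed through partial smoothness, finite identification of manifolds, linearisation along the manifolds, and the spectrum of the resulting matrix. The FB analysis there also covers non-polyhedral functions, which we do not consider. Both results assume a non-degeneracy condition that is absent from [1]. Recently, Liu, Lu and Ge [3] removed non-degeneracy from finite identification for a related method, Primal–Dual splitting on linear programs, using generating functions.

We use neither manifolds nor identification theorems. Near the limit, each proximal mapping is exactly a projection onto a cone. FB then becomes a perturbed power iteration, and DR is settled by the equality case of the Cauchy–Schwarz inequality. This proves the DR half of [1, Theorem II.1] as stated. **The FB half is false as stated**, so we prove a corrected version and give counterexamples to the original.

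## II. Trajectory of first-order methods

Consider

$$\min_{x\in\mathbb R^n} R(x)+F(x), \tag{$\mathcal P$}$$

with $R,F$ proper, convex and lower semi-continuous. For FB, $\nabla F$ is $L$-Lipschitz, $\gamma\in\,]0,2/L[$, and

$$x_{k+1}=\mathrm{prox}_{\gamma R}(x_k-\gamma\nabla F(x_k)).$$

For DR, $\gamma>0$ and

$$x_k=\mathrm{prox}_{\gamma F}(z_k),\qquad z_{k+1}=z_k+\mathrm{prox}_{\gamma R}(2x_k-z_k)-x_k.$$

As in [1], the sequences are convergent, and $x^\star,z^\star$ denote their limits. Put $v_k=x_k-x_{k-1}$ for FB, $v_k=z_k-z_{k-1}$ for DR, and $\theta_k=\angle(v_k,v_{k-1})$. We assume $v_k\ne0$ for all $k$, since otherwise the iteration terminates and the angles are eventually undefined.

A function is *locally polyhedral* around $x^\star$ if it agrees near $x^\star$ with a polyhedral convex function. A sequence is *exponentially small* if it is $O(\eta^k)$ for some $\eta\in\,]0,1[$. Linear convergence of $x_k$ means that $\|x_k-x^\star\|$ is exponentially small.

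For FB, [1] claims that $1-\cos\theta_k$ is exponentially small whenever $R$ is locally polyhedral and $F$ is $C^2$ around $x^\star$. To correct this, define

$$e_k=\frac{\|\nabla F(x_k)-\nabla F(x^\star)-\nabla^2F(x^\star)(x_k-x^\star)\|}{\|x_k-x^\star\|},$$

which tends to $0$ when $F$ is $C^2$ around $x^\star$.

**Theorem II.1 (Forward–Backward).** *Let $R$ be locally polyhedral and $F$ be $C^2$ around $x^\star$. Suppose that $\gamma\|\nabla^2F(x^\star)\|<1$, which holds if $\gamma<1/L$.*

1. *If $e_k$ is exponentially small, then so is $1-\cos\theta_k$. This applies when $F$ is quadratic near $x^\star$, and also when $\nabla^2F$ is Hölder near $x^\star$ and $x_k$ converges linearly.*
2. *If $x_k$ converges linearly, or if the non-degeneracy condition $-\nabla F(x^\star)\in\mathrm{ri}\,\partial R(x^\star)$ holds, then $\theta_k\to0$.*

**Theorem II.2 (Douglas–Rachford).** *Let $R$ and $F$ be locally polyhedral around $x^\star$. Then there are $\omega\in\,]0,\pi/2[$ and $\eta\in\,]0,1[$ such that $\cos\omega-\cos\theta_k=O(\eta^k)$.*

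## III. Reduction to cones for first-order methods

Write $P_C$ for the projection onto a closed convex set $C$, and $\sigma_C$ for its support function. We use two classical identities of Moreau. The first is $\mathrm{prox}_{\sigma_C}=\mathrm{Id}-P_C$. The second says that, for a closed convex cone $K$ with polar $K^\circ$, we have $h=P_Kh+P_{K^\circ}h$ with orthogonal summands.

The following is a form of the standard reduction to the critical cone (cf. [4, Section 2E]).

**Lemma III.1.** *Let $R$ be locally polyhedral around $x^\star$, let $g\in\partial R(x^\star)$, and define the polyhedral cone*

$$K=\{d:\langle s-g,d\rangle\le0\ \text{ for all } s\in\partial R(x^\star)\}.$$

*Then $\mathrm{prox}_{\gamma R}(x^\star+\gamma g+h)=x^\star+P_Kh$ for all small $h$. If $g\in\mathrm{ri}\,\partial R(x^\star)$, then $K$ is a subspace.*

*Proof.* Discarding the affine pieces and constraints that are inactive at $x^\star$ gives $R(x^\star+d)=R(x^\star)+\sigma_{\partial R(x^\star)}(d)$ for small $d$. Let $D=\gamma(\partial R(x^\star)-g)$, a polyhedron containing $0$. For small $d$, the proximal objective at $x^\star+d$ equals $\sigma_D(d)+\frac12\|d-h\|^2$ up to a constant.

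The latter function is minimised at $d=h-P_Dh$, which is small with $h$. By convexity, $x^\star+d$ is therefore the proximal point. Near $0$, the set $D$ coincides with the cone it generates, namely $K^\circ$. Hence $d=h-P_{K^\circ}h=P_Kh$. If $0\in\mathrm{ri}\,D$, then $K^\circ$ is a subspace, and so is $K$. ∎

### A. Forward–Backward splitting

The next lemma concerns a perturbed power iteration on a cone (cf. [5]). Its proof combines the ascent argument of the generalised power method [6] with the Temple–Kato eigenvalue inequality, both of which we derive below.

**Lemma III.2.** *Let $K$ be a polyhedral cone and $A$ a symmetric matrix with $0\prec A\preceq\mathrm{Id}$. Suppose that $u_k\in K\setminus\{0\}$ and*

$$\|u_{k+1}-P_KAu_k\|\le\varepsilon_k\|u_k\|,\qquad \varepsilon_k\to0.$$

*Then there is $\lambda\in\,]0,1]$ such that $\delta_k:=\|u_{k+1}-\lambda u_k\|/\|u_k\|\to0$. If $\varepsilon_k$ is exponentially small, so is $\delta_k$.*

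*Proof.* Let $W=A^{1/2}$, $G(w)=WP_K(Ww)$, and

$$q(w)=\langle G(w),w\rangle=\|P_K(Ww)\|^2=\mathrm{dist}(Ww,K^\circ)^2.$$

The function $q$ is convex with gradient $2G$. Put

$$w_k=\frac{Wu_k}{\|Wu_k\|},\quad G_k=G(w_k),\quad q_k=q(w_k),\quad r_k^2=\|G_k-q_kw_k\|^2=\|G_k\|^2-q_k^2.$$

*Ascent.* Since $u_k\in K$, we have $\langle Au_k,u_k\rangle\le\|P_KAu_k\|\|u_k\|$. It follows that $\lambda_{\min}(A)\le q_k\le\|G_k\|\le1$, and hence that $w_{k+1}=G_k/\|G_k\|+O(\varepsilon_k)$. Convexity gives

$$q(G_k/\|G_k\|)\ge q_k+2(\|G_k\|-q_k)\ge q_k+r_k^2.$$

As $q$ is Lipschitz on the unit ball, there is a constant $C$ such that, for large $k$,

$$q_{k+1}\ge q_k+r_k^2-C\varepsilon_k. \tag{III.1}$$

*Spectral gap.* For every $x$, we have $P_Kx=P_Vx$, where $V$ is the span of the smallest face of $K$ containing $P_Kx$. So $G_k=Bw_k$ for one of finitely many symmetric matrices $B=WP_VW$. Let $\Sigma$ be the finite set of all their eigenvalues. If $q_k\notin\Sigma$, it lies between consecutive points $\alpha<\beta$ of $\Sigma$, and

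$$0\le\langle(B-\alpha\,\mathrm{Id})(B-\beta\,\mathrm{Id})w_k,w_k\rangle=r_k^2-(q_k-\alpha)(\beta-q_k).$$

Thus there is $c\in\,]0,1[$ such that, for all $k$,

$$r_k^2\ge c\,\mathrm{dist}(q_k,\Sigma). \tag{III.2}$$

*Convergence.* Fix $t\notin\Sigma$. The function $s\mapsto s+c\,\mathrm{dist}(s,\Sigma)$ is increasing. So for large $k$, the inequality $q_k\ge t$ implies

$$q_{k+1}\ge t+c\,\mathrm{dist}(t,\Sigma)-C\varepsilon_k\ge t.$$

No such $t$ can therefore lie strictly between $\liminf q_k$ and $\limsup q_k$. Hence $q_k$ converges to some $\lambda\in\,]0,1]$. Now (III.1) gives $r_k\to0$, and (III.2) gives $\lambda\in\Sigma$. Since $P_KAu_k-\lambda u_k=\|Wu_k\|\,W^{-1}(G_k-\lambda w_k)$, we obtain

$$\delta_k=O(\varepsilon_k+r_k+|\lambda-q_k|)\to0. \tag{III.3}$$

*Rate.* Let $\varepsilon_k$ be exponentially small, and put $d_k=\lambda-q_k$. For large $k$ we have $\mathrm{dist}(q_k,\Sigma)=|d_k|$. Combining (III.1) with (III.2), and separately summing (III.1), gives

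$$d_{k+1}\le(1-c)d_k+C\varepsilon_k,\qquad d_k\ge-C\sum_{j\ge k}\varepsilon_j.$$

So $d_k$ is exponentially small. The same then holds for $r_k$ by (III.1), and for $\delta_k$ by (III.3). ∎

*Proof of Theorem II.1.* Put $h_k=x_k-x^\star$ and $A=\mathrm{Id}-\gamma\nabla^2F(x^\star)$, so that $0\prec A\preceq \mathrm{Id}$. For large $k$, Lemma III.1 with $g=-\nabla F(x^\star)$ gives

$$h_{k+1}=P_K\big(h_k-\gamma(\nabla F(x_k)-\nabla F(x^\star))\big). \tag{III.4}$$

Lemma III.2 therefore applies to a tail of $u_k=h_k$, with $\varepsilon_k=\gamma e_k$.

In case 1, $\delta_k$ is exponentially small, hence summable. Then $\lambda=1$ would give $\|h_{k+1}\|\ge(1-\delta_k)\|h_k\|$, contradicting $h_k\to0$. So $\lambda<1$. If instead $x_k$ converges linearly, then $\lambda=\lim\|h_k\|^{1/k}<1$ as well. In both situations,

$$v_{k+1}=-(1-\lambda)h_k+O(\delta_k\|h_k\|),\qquad v_{k+2}=-\lambda(1-\lambda)h_k+O\big((\delta_k+\delta_{k+1})\|h_k\|\big).$$

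Hence $\theta_{k+2}=O(\delta_k+\delta_{k+1})$, which proves case 1 and the first alternative of case 2. For the two instances named in case 1, note that $e_k$ is eventually zero for locally quadratic $F$, and that $e_k=O(\|h_k\|^\alpha)$ for an $\alpha$-Hölder Hessian.

Finally, under non-degeneracy $K$ is a subspace. Subtracting consecutive instances of (III.4) gives $v_{k+1}=P_KAv_k+o(\|v_k\|)$. Lemma III.2 with $u_k=v_k$ then yields $\theta_k\to0$. ∎

### B. Douglas–Rachford splitting

In the degenerate case, the local DR operator need not be linear. Nevertheless, its orbits that tend to zero are orbits of a linear map. The proof imitates the variational proof of the spectral theorem: maximise, split off an invariant subspace, and repeat.

**Lemma III.3.** *Let $E$ be a finite-dimensional Euclidean space. Let $N:E\to E$ be non-expansive and positively homogeneous, with $\|Nx\|=\|x\|$ for all $x$, and put $T=\frac12(\mathrm{Id}+N)$. If $T^kz\to0$, then there is an orthogonal linear map $U$ such that*

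$$T^kz=\big(\tfrac12(\mathrm{Id}+U)\big)^kz\qquad\text{for all }k\ge0.$$

*Proof.* Expanding $\|Nx-Ny\|^2\le\|x-y\|^2$ and $\|Nx\|^2=\|x\|^2$ gives

$$\langle Nx,Ny\rangle\ge\langle x,y\rangle,\qquad\langle x,Tx\rangle=\|Tx\|^2. \tag{III.5}$$

We use induction on $\dim E$. The set $S=\{x:T^kx\to0\}$ is a $T$-invariant cone, and it is closed because every $T^k$ is non-expansive. If $T$ vanishes on $S$, which includes the case $\dim E=0$, take $U=-\mathrm{Id}$. Otherwise, let

$$\rho=\max\{\|Ty\|:y\in S,\ \|y\|=1\}>0.$$

A unit vector with $\|Ty\|=1$ satisfies $Ny=y$, so it is not in $S$. Thus $\rho=\cos\omega$ for some $\omega\in\,]0,\pi/2[$.

*A maximiser rotates in a plane.* For any maximiser $y$, (III.5) gives

$$2\langle T^2y,Ny\rangle=\langle Ty,Ny\rangle+\langle NTy,Ny\rangle\ge\langle Ty,Ny+y\rangle=2\rho^2.$$

But $\|T^2y\|\le\rho^2$ and $\|Ny\|=1$. Equality in Cauchy–Schwarz forces $T^2y=\rho^2Ny$. In particular, $Ty/\rho$ is again a maximiser. All the vectors $u_k=\rho^{-k}T^ky$ are therefore maximisers, and

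$$u_{k+2}=Nu_k=2\cos(\omega)\,u_{k+1}-u_k.$$

Also $\langle u_0,u_1\rangle=\cos\omega$, by (III.5). Hence $u_k=Q^ku_0$, where $Q$ is the rotation by $\omega$ of the plane $\Pi=\mathrm{span}\{u_0,u_1\}$ that takes $u_0$ to $u_1$.

*The plane splits off.* Fix $x\in E$. By (III.5), the linear form $u\mapsto\langle Nx,Q^2u\rangle-\langle x,u\rangle$ on $\Pi$ is non-negative at every $u_k$. Successive rotations by $\omega$ enter every open half-plane, so this form is zero. That is,

$$P_\Pi Nx=Q^2P_\Pi x.$$

In particular, $N$ maps $\Pi^\perp$ into itself. For $p\in\Pi$ and $w\in\Pi^\perp$, the vector $N(p+w)-Nw$ has norm at most $\|p\|$, while its component $Q^2p$ in $\Pi$ already has norm $\|p\|$. Therefore

$$N(p+w)=Q^2p+Nw.$$

Writing $z=p+w$, we get the orthogonal sum $T^kz=(\frac12(\mathrm{Id}+Q^2))^kp+T^kw$, so $T^kw\to0$. Induction on $\Pi^\perp$ provides an orthogonal map $U'$ for $w$, and we take $U=Q^2\oplus U'$. ∎

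*Proof of Theorem II.2.* The limit $z^\star$ is a fixed point, so $x^\star=\mathrm{prox}_{\gamma F}(z^\star)=\mathrm{prox}_{\gamma R}(2x^\star-z^\star)$. Apply Lemma III.1 to $F$ and to $R$, with the respective subgradients $(z^\star-x^\star)/\gamma$ and $(x^\star-z^\star)/\gamma$. This gives cones $K_F,K_R$ such that, for large $k$,

$$z_{k+1}-z^\star=\tfrac12(\mathrm{Id}+N)(z_k-z^\star),\qquad N=(2P_{K_R}-\mathrm{Id})\circ(2P_{K_F}-\mathrm{Id}).$$

Each reflection $2P_K-\mathrm{Id}=P_K-P_{K^\circ}$ is non-expansive, positively homogeneous and norm-preserving. By Lemma III.3, there is $m$ such that $v_{k+1}=Mv_k$ for $k\ge m$, where $M=\frac12(\mathrm{Id}+U)$ and $U$ is orthogonal.

As observed for subspaces in [7], such a matrix satisfies $M^TM=MM^T=\frac12(M+M^T)$. Consequently,

$$\cos\theta_{k+1}=\frac{\|v_{k+1}\|}{\|v_k\|},\qquad\|v_{m+j}\|^2=\langle(M^TM)^jv_m,v_m\rangle=\sum_i c_i\mu_i^{\,j}.$$

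Here $c_i>0$, and $\mu_1>\mu_2>\dots\ge0$ are the eigenvalues of $M^TM$ present in $v_m$. Since $0\ne v_k\to0$, we have $0<\mu_1<1$. Thus $\cos^2\theta_k-\mu_1$ is exponentially small, and the theorem follows with $\cos\omega=\sqrt{\mu_1}$. ∎

If both subgradients lie in the relative interiors of the subdifferentials, as assumed in [2], then $N$ is already orthogonal and Lemma III.3 can be skipped.

**Remark III.4 (The value of $\omega$).** Let $V_R,V_F$ be the direction spaces of the affine hulls of $\partial R(x^\star),\partial F(x^\star)$. Then $\omega$ is a principal angle between $V_R$ and $V_F$.

Indeed, by the construction of $U$, the map $N$ is a rotation by $2\omega$ on one of the planes $\Pi$ split off above. For $y\in\Pi$, we have $\|Ny-N(-y)\|=2\|y\|$, so the first reflection must also send $\pm y$ to opposite points. Hence $P_{K_F}y\in K_F\cap(-K_F)=V_F^\perp$, which gives $P_{K_F}y=P_{V_F^\perp}y$. The same argument applies to the second reflection. On $\Pi$, therefore, $N$ equals the product of the linear reflections in $V_F$ and $V_R$. The non-real eigenvalues of this product are $e^{\pm2i\varphi}$, with $\varphi$ ranging over the principal angles in $]0,\pi/2[$.

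A comment in [1] identifies $\omega$ with the smallest non-zero principal angle, the Friedrichs angle. This does not hold for every starting point. For example, take the indicator functions of two subspaces of $\mathbb R^2\oplus\mathbb R^2$ that meet the two summands in pairs of lines at different acute angles, and start in the summand with the larger angle.

## IV. Counterexamples

All three examples satisfy the FB hypotheses of [1, Theorem II.1] and violate its conclusion. In each, $R=0$ and the minimiser $x^\star=0$ is unique and non-degenerate. Theorem II.1 gives the exponential rate under three extra conditions: a small step size, linear convergence, and a Hölder Hessian. The examples show that none of these can simply be deleted.

**Example IV.1 (Step size).** Let $F(x)=x^2/2$, $L=1$, $\gamma=3/2$ and $x_0=1$. Then $x_k=(-1/2)^k$, so $\theta_k=\pi$ for all $k$.

For the other two examples, let $F(a,b)=f(a)+g(b)$ and $x_k=(a_k,b_k)$, with $x_0=(1,1)$. If $1-\cos\theta_k$ were exponentially small, then $v_k/\|v_k\|$ would converge exponentially fast. It therefore suffices to show that a ratio of the two coordinates of $v_k$ tends to zero without being exponentially small.

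**Example IV.2 (Linear convergence).** Let $f(a)=a^4/4$ and $g(b)=b^6/6$ on $[-1,1]$, extended as $C^2$ functions with constant second derivatives outside this interval. Take $L=5$ and $\gamma=1/10$. Both coordinates decrease to zero, and

$$a_{k+1}^{-2}-a_k^{-2}\to2\gamma,\qquad b_{k+1}^{-4}-b_k^{-4}\to4\gamma.$$

The ratio $a_k^3/b_k^5$ of the coordinates of $v_{k+1}$ is thus asymptotic to a positive multiple of $k^{-1/4}$.

**Example IV.3 (Hölder Hessian).** Let $f(a)=a^2/2$, and define $g$ by $g(0)=g'(0)=0$ and $g''=1+\phi$, where

$$\phi(b)=\frac1{1+\big|\log|b|\big|}\quad(b\ne0),\qquad\phi(0)=0.$$

Then $F$ is $C^2$ and strongly convex, with $L=2$. For $\gamma=1/4$, we have $a_k=(3/4)^k$ and $2^{-k}\le b_k\le(3/4)^k$. Put $s_k=(b_k-b_{k-1})/(a_k-a_{k-1})>0$. By the mean value theorem,

$$s_{k+1}/s_k=1-\phi(\xi_k)/3\qquad\text{for some }\xi_k\in[b_k,b_{k-1}].$$

Since $\phi(\xi_k)\ge1/(1+k\log2)$, we have $s_k\to0$. Since $\phi(\xi_k)\to0$, the sequence $s_k$ is not exponentially small.
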